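\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,float}
\usepackage[english]{babel}

\floatstyle{plain}
\newfloat{protocol}{t}{lop}[section]
\floatname{protocol}{Protocol}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{Distributed $(1-\epsilon)$-Approximate Weighted Matchings\\
with $O_\epsilon(|E|)$ Short Messages}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Hoepman~\cite{Hoe04} gives an asynchronous protocol that finds a matching of at
least half the maximum weight in $O(|E|)$ messages and time. We show that, for
any fixed $\epsilon>0$ and $k\ge1$, a fraction $1-\epsilon$ can be reached
deterministically in any weighted graph, still with $O(|E|)$ messages, and in
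time $O(\log^{3/2}\Delta+\log^{(k)}n)$. Here $\log^{(k)}$ is the $k$ times
iterated logarithm. Nodes have unique $O(\log n)$-bit identities and know bounds
$n$ and $\Delta$ on the size and degree of the network. A message holds
$O(\log n)$ bits and at most one edge weight. Earlier protocols with this ratio
and message size are synchronous and need a number of rounds polylogarithmic
in $n$.
\end{abstract}

\section{Introduction}

Let $G=(V,E)$ be a network of at most $n$ nodes and of degree at most $\Delta$,
whose edges have weights $w(e)>0$. A \emph{matching} is a set of pairwise
disjoint edges. We write $M^*$ for a matching of largest total weight, and
$\opt=w(M^*)$. A protocol has \emph{ratio} $r$ if the matching it returns weighs
at least $r\cdot\opt$. Hoepman~\cite{Hoe04} obtains ratio $1/2$ in an
asynchronous network, with at most $2|E|$ messages and in time $O(|E|)$. He asks
whether better ratios can be had, and at what price.

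Later work mostly counts rounds in synchronous networks. We quote it for fixed
$\epsilon$, starting with short messages (the CONGEST model). For unweighted
graphs, any constant ratio can be raised to
$1-\epsilon$~\cite{FMU22,MS25,IKY25}. For weighted graphs, Fischer~\cite{Fis20}
reaches $1/2-\epsilon$ in $O(\log^2\Delta+\log^*n)$ rounds, and Bar-Yehuda
\emph{et al.}~\cite{BCGS17} do so in $O(\log\Delta/\log\log\Delta)$ randomised
rounds. Ahmadi \emph{et al.}~\cite{AKO18} reach $2/3-\epsilon$ in Fischer's time
plus the logarithm of the weight range. Ratio $1-\epsilon$ was obtained in
$\poly(\log n)$ rounds by Faour \emph{et al.}~\cite{FFK21}, and Huang and
Su~\cite{HS23} made the dependence on $1/\epsilon$ polynomial. Both rely on
network decompositions. If such algorithms are run asynchronously with the usual
local synchroniser~\cite{Awe85}, every round costs $\Theta(|E|)$ messages.

With messages of unbounded size, Harris~\cite{Har19} reaches $1-\epsilon$ for
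weighted graphs in $\tilde O(\log^2\Delta+\log^*n)$ deterministic rounds.
Ghaffari and Grunau~\cite{GG26} recently lowered the time to
$O(\log^{3/2}\Delta\,(\log\log\Delta)^2+\sqrt{\log\Delta}\log^*n)$, for ratio
$1-\epsilon$ without weights and $1/2-\epsilon$ with weights. In that model a
constant ratio without weights is also possible in $O(\log n)$ deterministic
rounds~\cite{Log26}, which is faster when $\Delta$ is large.

Sequentially, linear time suffices not only for ratio $1/2$~\cite{Pre99} but for
ratio $1-\epsilon$, as Duan and Pettie~\cite{DP14} showed by relaxing the
primal-dual method of Edmonds~\cite{Edm65}. For streams, a number of passes
depending only on $\epsilon$ suffices; see Chen~\cite{Che26}.

Here we prove a distributed counterpart of the theorem of Duan and Pettie. Assume
that nodes have unique $O(\log n)$-bit identities and know $n$ and $\Delta$. For
every $k\ge1$ we obtain ratio $1-\epsilon$, deterministically and
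asynchronously, with $k\cdot\poly(1/\epsilon)\cdot|E|$ short messages and in time
\[
  \poly(1/\epsilon)\cdot\bigl(\log^{3/2}\Delta+k+\log^{(k)}n\bigr)
\]
(Theorem~\ref{thm-main}). For fixed $\epsilon$ and $k$ this is Hoepman's message
bound up to a constant. It cannot be lowered to $o(|E|)$ in general if nodes do
not initially know their neighbours' identities~\cite{DPP24}. For $k=\log^*n$ the
time is $O_\epsilon(\log^{3/2}\Delta+\log^*n)$, which improves on the bounds
of~\cite{Har19,GG26} quoted above even though our messages are short. In
synchronous networks a randomised variant has expected ratio $1-\epsilon$, with
$O_\epsilon(|E|)$ messages and $O_\epsilon(\log\Delta/\log\log\Delta)$ rounds
(Theorem~\ref{thm-rand}). This dependence on $\Delta$ is optimal~\cite{KMW16}.

\section{A distributed primal-dual algorithm}
\label{sec-pd}

Links are reliable and asynchronous. Each node has a unique identity of
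$O(\log n)$ bits, and knows the weights of its edges and the parameters
$\epsilon$, $k$ and $n\ge\Delta\ge16$. A \emph{short} message holds
$O(\log(n/\epsilon))$ bits and at most one edge weight; all our messages are
short. Time is counted from the moment all nodes are awake. A link carries one
message at a time in each direction, and takes at most one unit of time to do so.
Logarithms are binary, and iterated logarithms are rounded up to $1$ when smaller.
We write $\lambda=k+\log^{(k)}n$, and $\nu(F)$ for the largest cardinality of a
matching in an edge set $F$.

We run a synchronous routine of $R$ rounds on a subgraph $F$ by sending a possibly
empty message over each edge of $F$ in each round~\cite{Awe85}. This takes
$O(R|F|)$ messages and time $O(R)$. A node enters the next routine as soon as it
knows its own output of the previous one. It buffers messages that arrive early,
and keeps relaying for earlier routines.

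Let $L\ge8$ be a power of two; eventually $L=\Theta(1/\epsilon)$. In this section
all weights lie in $[1,L^5]$. Section~\ref{sec-all} removes this restriction.

We use Edmonds's blossoms, alternating trees and dual variables~\cite{Edm65}, with
decreasing step sizes as in~\cite{DP14}. Keeping the trees small, and letting them
take subtrees from one another, is an idea of Fischer
\emph{et al.}~\cite{FMU22} that was used for weighted graphs in~\cite{HS23}. What
is new is that dual variables move at different speeds, which decrease with the
depth in a tree and with its size. This bounds the trees without any global
coordination.

\paragraph{Blossoms and trees.}
A single node is a trivial \emph{blossom}. If an odd number (at least three) of
disjoint blossoms are joined in a cycle by edges, their union is a blossom with
these \emph{sub-blossoms} and \emph{cycle edges}. The protocol keeps a matching
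$M$ and a nested family of blossoms. For each of them, $B$, the matching contains
$(|B|-1)/2$ cycle edges of $B$ and of the blossoms nested in it. The one node not
matched inside $B$ is its \emph{base}. As usual, any node of $B$ can be made the
base by choosing these edges anew.

Maximal blossoms are called \emph{blocks}. Each block with an unmatched base is
the root of a \emph{tree} of blocks, and the trees are disjoint. Roots are
\emph{outer}. The children of an outer block are \emph{inner}, and are attached to
it by edges outside $M$. An inner block has exactly one child, which is outer and
is attached by an edge of $M$. Blocks in no tree are \emph{idle}; $M$ matches them
in pairs of \emph{mates}. A \emph{cluster} is a tree or a pair of mates. Edges of
$M$, tree edges and cycle edges are called \emph{used}.

Some outer blocks are \emph{marked}, and a node is marked if its block is. For a
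tree $T$, let $m(T)$ be the number of its marked nodes, not counting the unmatched
one. The \emph{depth} $d(B)$ of a block in a tree is the number of unmarked nodes
in the blocks on the path from the root to $B$, including $B$. A node has the depth
of its block. For an inner block $A$, let $s(A)$ be the number of marked nodes in
the subtree rooted at $A$. For an idle block $A$, let $s(A)$ be the size of its
mate.

\paragraph{Dual variables.}
Each node has a value $y(v)$, and each non-trivial blossom a value $z(B)\ge0$. Put
\[
  yz(uv)=y(u)+y(v)+\sum_{B\ni u,v}z(B).
\]
The values $y$ fall in outer blocks and rise elsewhere, at the following
\emph{speeds}:
\begin{align*}
 \rho(B)&=\max\{0,\;1-d(B)/L-m(T)/L^2\}&&\text{for $B$ outer in $T$,}\\
 \sigma(A)&=\min\{1,\;\rho(P)+1/L+s(A)/L^2\}&&\text{for $A$ inner with parent $P$,}\\
 \sigma(A)&=\min\{1,\;|A|/L+s(A)/L^2\}&&\text{for $A$ idle.}
\end{align*}
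To \emph{adjust by $\delta$}, subtract $\delta\rho(B)$ from $y(v)$ for each $v$ in
an outer block $B$, and add $\delta\sigma(A)$ to $y(v)$ for each $v$ in any other
block $A$. For non-trivial blocks, also add $2\delta\rho(B)$ to $z(B)$ and subtract
$2\delta\sigma(A)$ from $z(A)$. This does not change $yz$ on edges inside a block.
An edge $e$ is \emph{urgent} if the adjustment has decreased $yz(e)$ and now
$yz(e)\le w(e)$.

\paragraph{Operations.}
An urgent edge $e$ joins an outer block $B$ with $\rho(B)>0$ to another block $A$,
which is outer or has $\sigma(A)<\rho(B)$. Exactly one of three \emph{operations}
applies to it.
\begin{description}
\item[Augment] if $A$ is outer in another tree. Augment $M$ along the path through
 $e$ between the two roots, moving bases as needed. All blocks of both trees become
 idle.
\item[Shrink] if $A$ is outer in the same tree. Then $e$ closes an odd cycle through
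 the lowest common ancestor $C$ of $A$ and $B$, which is outer. The cycle becomes a
 new marked outer block with $z=0$. It takes the place of $C$ and inherits the other
 children of the blocks on the cycle.
\item[Graft] if $A$ is not outer. Make $A$ a child of $B$ by the edge $e$. If $A$ was
 inner, its subtree moves with it and keeps its marks. If $A$ was idle, its mate
 becomes its child and is marked.
\end{description}
There are also two kinds of housekeeping, which we do not count as operations. To
\emph{expand} a non-trivial block that is not outer, discard it together with its
value $z$, so that its sub-blossoms become blocks. If it was idle, they are all
idle. If it was inner, it is replaced in the tree by the even alternating path along
its cycle from the sub-blossom where the parent edge arrives to the one holding the
base. The blocks on this path are unmarked, and the other sub-blossoms become idle.
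To \emph{prune} an inner block, make all blocks of its subtree idle. A block that
becomes idle always loses its mark.

\begin{protocol}
\begin{tabbing}
\quad\=\quad\=\quad\quad\=\kill
$M:=\emptyset$; $Y:=L^5$; every node $v$ is a marked root with $y(v):=Y$\\
\textbf{while} $Y>1/L$ \textbf{do}\\
\> $\delta:=Y/(2L^7)$\\
\> \textbf{repeat} $L^7$ \textbf{times}\\
\>\> 1 \> \textbf{while} a non-trivial, non-outer block has $z<2\delta$ \textbf{do} expand it\\
\>\> 2 \> adjust by $\delta$; $Y:=Y-\delta$\\
\>\> 3 \> $U:=$ the set of urgent edges\\
\>\> 4 \> select $S\subseteq U$ such that no two edges of $S$ touch the same cluster\\
\>\> 5 \> \textbf{forall} $e\in S$ \textbf{do} augment, shrink or graft\\
\>\> 6 \> \textbf{while} the subtree of an inner block has no marked node\\
\>\>   \> \quad of depth at most $2L$ \textbf{do} prune that block\\
\textbf{return} $M$
\end{tabbing}
\caption{Primal-dual matching protocol for weights in $[1,L^5]$.}
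\label{prot-pd}
\end{protocol}

Protocol~\ref{prot-pd} puts these together. One pass through lines 1--6 is a
\emph{step}. There are $6L^7\log L$ steps, and $Y$ and $\delta$ follow a schedule
known to all nodes. We require that in every step
\begin{equation}\label{eq-select}
  |S|\ge\nu(U)/(\beta L^3)
\end{equation}
for an absolute constant $\beta\ge1$. Section~\ref{sec-select} shows how to select
such a set.

\subsection{Proof of correctness}

We first show that clusters stay small, then that few operations occur, and finally
that the dual variables certify the weight of $M$. Operations of one step involve
different clusters, so we may study them one at a time.

\begin{proposition}\label{prop-small}
The operations are well defined. At the start of each step, and after line~1, all
roots and leaves are marked, depths are at most $2L$, every tree has
$m(T)\le2L^2$, blossoms have at most $2L^2+1$ nodes, and clusters have at most
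$5L^3$ nodes.
\end{proposition}
\begin{proof}
All this is true initially. An expansion changes no marks, roots or leaves, and
increases no depth. An augmentation only turns trees into idle pairs.

Consider a graft of $A$ below $B$ in the tree $T$. Write $m=m(T)$ and $s=s(A)$.
Since leaves are marked, $s\ge1$. As $0\le\sigma(A)<\rho(B)\le1$, neither speed is
truncated. Hence $m+s<L^2$, so the bound on $m(T)$ is kept. If $A$ is idle, we have
\begin{equation}\label{eq-idle}
  1-\frac{d(B)+|A|}{L}-\frac{m}{L^2}>\frac{s}{L^2}.
\end{equation}
If $A$ is inner, with parent $P$ in the tree $T'$, we have
\begin{equation}\label{eq-inner}
  \frac{d(P)-d(B)}{L}+\frac{m(T')-m}{L^2}>\frac1L+\frac{s}{L^2}.
\end{equation}
For $T'=T$ this gives $d(B)<d(P)$. So $B$ is not in the subtree of $A$, and the graft
yields a tree.

Before a shrink $m(T)<L^2$, because $\rho(B)>0$. The newly marked nodes lie on two
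paths from the root, so there are at most $4L$ of them. Hence $m(T)\le2L^2$
afterwards, and the new blossom, being marked, has at most $2L^2+1$ nodes. Roots
stay marked.

After line~6 each leaf other than a root is marked and has depth at most $2L$, as
otherwise its parent would be pruned. This bounds all depths. A tree has at most
$m(T)$ such leaves, and each unmarked node lies on the path to one of them. So it
has at most $1+(1+2L)m(T)\le5L^3$ nodes. A pair of mates has at most $4L^2+2$.
\end{proof}

Let $\delta_t$, $U_t$ and $S_t$ belong to step $t$, and let $M_t$ and $Y_t$ be the
values at its end.

\begin{proposition}\label{prop-few}
For every $t$ we have $|S_1|+\dots+|S_t|\le5L^3|M_t|$.
\end{proposition}
\begin{proof}
Consider the potential
\[
  \Phi=\sum_T\Bigl(\sum_{v}\bigl(2-d(v)/L\bigr)-\frac{m(T)^2}{2L^2}\Bigr),
\]
where $v$ ranges over the $m(T)$ marked matched nodes of the tree $T$. Initially
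$\Phi=0$, and always $\Phi\le4|M|$. An expansion does not decrease $\Phi$. Neither
does pruning, which removes only negative terms of the inner sum and does not
increase $m(T)$. A tree contributes at most $\max_m(2m-m^2/(2L^2))=2L^2$, so an
augmentation decreases $\Phi$ by at most $4L^2$.

Every other operation increases $\Phi$ by at least $1/L$. In the notation of the
previous proof, grafting an idle block adds
\[
  s\Bigl(2-\frac{d(B)+|A|}{L}-\frac{m}{L^2}-\frac{s}{2L^2}\Bigr)>s
\]
by~\eqref{eq-idle}. Grafting an inner block from another tree adds
\[
  s\Bigl(\frac{d(P)-d(B)}{L}+\frac{m(T')-m-s}{L^2}\Bigr)>\frac sL
\]
by~\eqref{eq-inner}, and grafting within a tree adds $s(d(P)-d(B))/L>s/L$. A shrink
increases no depth, and marks $a$ new nodes whose new depth is at most
$d(C)\le d(B)$. The cycle contains an inner block, so $1\le a\le4L$. As $\rho(B)>0$,
the shrink adds at least
\[
  a\Bigl(2-\frac{d(B)}{L}-\frac{m}{L^2}-\frac{a}{2L^2}\Bigr)
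  \ge a\Bigl(1-\frac2L\Bigr)\ge\frac1L.
\]
Up to step $t$ there are exactly $|M_t|$ augmentations. There are therefore at most
$L(4+4L^2)|M_t|$ other operations, and $1+4L+4L^3\le5L^3$.
\end{proof}

\begin{proposition}\label{prop-sums}
We have $\sum_t\delta_t|M_t|\le2\,\opt$ and $\sum_t\delta_t|S_t|\le5\,\opt/L^4$.
\end{proposition}
\begin{proof}
Let $\nu_\theta=\nu(\{e:w(e)\ge\theta\})$. The greedy matching that takes the heaviest
edges first contains at least $\nu_\theta/2$ edges of weight at least $\theta$, for
every $\theta$. Hence $\int_0^\infty\nu_\theta\,d\theta\le2\,\opt$.

Speeds are at most $1$, so $y(v)\ge Y$ throughout. An edge becomes used only when it
is urgent, and then its weight is at least $2Y$. As $Y$ decreases,
$|M_t|\le\nu_\theta$ for all $\theta\le2Y_t$. The intervals $(Y_t,Y_t+\delta_t]$ are
disjoint and $\delta_t\le Y_t/L^7$, which gives the first bound. The steps with
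$Y_t\ge\theta$ form an initial segment, so by Proposition~\ref{prop-few}
\[
  \sum_tY_t|S_t|=\int_0^\infty\sum_{t:\,Y_t\ge\theta}|S_t|\,d\theta
  \le5L^3\int_0^\infty\nu_{2\theta}\,d\theta\le5L^3\opt .
\]
Dividing by $L^7$ gives the second bound.
\end{proof}

Three errors separate the final state from an optimal one. With $x^+=\max\{x,0\}$
they are
\begin{align*}
 \mathit{lag}&=\sum_{v\text{ unmatched}}(y(v)-Y),\\
 \mathit{excess}&=\sum_{e\text{ used}}(yz(e)-w(e))^+,\\
 \mathit{deficit}&=\sum_{e\in M^*}(w(e)-yz(e))^+ .
\end{align*}
All three start at zero.

\begin{proposition}\label{prop-excess}
At termination $\mathit{lag}\le\opt/L$ and $\mathit{excess}\le24\,\opt/L$.
\end{proposition}
\begin{proof}
Matched nodes stay matched, and a root has speed at least $1-m(T)/L^2$. So step $t$
adds at most $2\delta_t|M_t|/L^2$ to the lag. By Proposition~\ref{prop-sums} the total
is at most $4\,\opt/L^2$.

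An edge has no excess when it becomes used, and expansions do not increase $yz$. So
the excess grows only in line~2, and only on used edges between blocks. On the edge
between mates $A$ and $A'$ it grows by at most $2\delta_t(|A|+|A'|)/L$. If $A$ is inner
with parent $P$ and child $A'$, then $\rho(P)-\rho(A')\le(|A|+|A'|)/L$. On the two tree
edges at $A$ together it thus grows by at most
\[
  \delta_t\Bigl(\frac{2s(A)}{L^2}+\frac{2+|A|+|A'|}{L}\Bigr)
  \le2\delta_t\Bigl(\frac{s(A)}{L^2}+\frac{|A|+|A'|}{L}\Bigr).
\]
All these pairs $A,A'$ are disjoint and consist of matched nodes, so their sizes sum
to at most $2|M_t|$. A marked node lies below at most $2L$ inner blocks, so the sum of
$s(A)$ over inner blocks is at most $4L|M_t|$. Step $t$ therefore adds at most
$12\delta_t|M_t|/L$, and Proposition~\ref{prop-sums} applies again.
\end{proof}

\begin{proposition}\label{prop-deficit}
If~\eqref{eq-select} holds, then $\mathit{deficit}\le15\beta\,\opt/L$ at termination.
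\end{proposition}
\begin{proof}
The values $yz$ change only in lines 1 and~2. If line~2 increases the deficit of an
edge, it does so by at most $2\delta_t$, and the edge is urgent. At most $\nu(U_t)$
edges of $M^*$ are urgent. An expansion in step $t$ lowers $yz$ by less than
$2\delta_t$ on at most $L^2$ edges of $M^*$. Charge this to the shrink that created the
blossom, at which time $\delta$ was at least $\delta_t$. No shrink is charged twice, so
\begin{equation}\label{eq-deficit}
  \mathit{deficit}\le2\sum_t\delta_t\nu(U_t)+2L^2\sum_t\delta_t|S_t|.
\end{equation}
By~\eqref{eq-select} this is at most $3\beta L^3\sum_t\delta_t|S_t|$. Now use
Proposition~\ref{prop-sums}.
\end{proof}

\begin{proposition}\label{prop-ratio}
For weights in $[1,L^5]$, and if~\eqref{eq-select} holds, Protocol~\ref{prot-pd}
returns a matching with $w(M)\ge(1-42\beta/L)\,\opt$.
\end{proposition}
\begin{proof}
At termination $y(v)\ge Y=1/L$, and line~1 has kept all $z(B)\ge0$. A blossom $B$
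contains at most $(|B|-1)/2$ edges of $M^*$, and exactly that many of $M$. Therefore
\begin{align*}
 \opt-\mathit{deficit}\le\sum_{e\in M^*}yz(e)
 &\le2Y|M^*|+\sum_{v\in V}(y(v)-Y)+\sum_Bz(B)\frac{|B|-1}{2}\\
 &\le2Y|M^*|+\mathit{lag}+\sum_{e\in M}yz(e)\\
 &\le2Y|M^*|+\mathit{lag}+\mathit{excess}+w(M).
\end{align*}
Weights are at least $1$, so $|M^*|\le\opt$. Propositions~\ref{prop-excess}
and~\ref{prop-deficit} bound the other terms.
\end{proof}

\section{A distributed selection algorithm}
\label{sec-select}

Line~4 needs a matching of size $\Omega(\nu(U))$ in the unweighted graph $U$. We find
it with the help of three known tools.

\begin{lemma}[Linial]\label{lem-mis}
In a graph of degree at most $D$ with $O(\log n)$-bit identities, a maximal independent
set can be found with $O(k)$ messages per edge in time $O(D^3\lambda)$.
\end{lemma}
\begin{proof}
One round turns a proper colouring with $q$ colours into one with $O(D^2\log q)$
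colours~\cite{Lin92}. So $k$ rounds leave $O(D^3\log^{(k)}n)$ colours. Each node then
waits for the decisions of its neighbours of smaller colour, joins if none of them
did, and announces its decision.
\end{proof}

\begin{lemma}[Ha\'n\'ckowiak, Karo\'nski, Panconesi]\label{lem-orient}
A disjoint union of paths and cycles can be oriented deterministically, in $O(b)$
rounds with short messages, so that each component is either oriented consistently or
has all its maximal directed paths of length at least $b$.
\end{lemma}

For this lemma see~\cite{HKP98}, or the proof of Lemma~4.6 in~\cite{Fis20}. The third
tool is the \emph{proposal routine} for a bipartite graph of degree at most $D$ with
known sides~\cite{HKP98}. Each left node proposes to its neighbours one by one until it
is accepted, and then cancels its untried edges. Each right node accepts only its first
proposal. This gives a maximal matching asynchronously, with at most two messages per
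edge and in time $O(D)$.

Protocol~\ref{prot-card} uses a synchronous routine $\mathcal A$ that has a constant
ratio on unweighted bipartite graphs. Let $R\ge2$ be a power of two bounding its number
of rounds. To pay for synchronising $\mathcal A$, the protocol first reduces the number
of edges by a factor $\Omega(R)$. For edge values $x_e$, we call
$x(v)=\sum_{e\ni v}x_e$ the \emph{load} of $v$. Recall that in a bipartite graph,
non-negative values with loads at most $1$ sum to at most the size of a maximum matching
in their support.

\begin{protocol}
\begin{enumerate}
\item Let $H$ be the bipartite double cover of $U$. All its edges are \emph{alive}, with
 $x_e:=0$.
\item Repeat $2\log R$ times: add $1/\max\{\deg u,\deg v\}$ to $x_{uv}$ for each alive
 edge $uv$, where degrees count alive edges; then kill all edges at nodes of load at
 least $1/3$.
\item Let $F_0$ be the edges still alive. Round every $x_e$ down to a power of two.
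\item By proposals, find a maximal matching $N_1$ among the edges with $x_e\ge1/R$.
\item For each value $a<1/R$, each node divides its edges of value $a$ into groups of $R$
 and at most one smaller group. Treating groups as nodes, find a maximal matching $F_1$
 by proposals.
\item Run $\mathcal A$ on $F_0\cup F_1\subseteq H$ to get a matching $N_2$.
\item Project $N_1\cup N_2$ to $U$. Return a maximal matching $N$ of the projection,
 found by Lemma~\ref{lem-mis} on its line graph.
\end{enumerate}
\caption{Unweighted matching protocol for a subgraph $U$.}
\label{prot-card}
\end{protocol}

\subsection{Proof of correctness}

We begin by constructing $\mathcal A$. It follows the rounding scheme of Ghaffari and
Grunau~\cite{GG26}, who saw that the loss is quadratic in the number of path ends at each
node. They spread out these ends by a derandomisation stated for unbounded messages. We
instead join trails repeatedly along a balanced orientation, as in the degree splitting
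of~\cite{GHK17}, and balance only in the Euclidean norm $\norm{\cdot}$.

\begin{proposition}\label{prop-trails}
Consider a graph with $h$ non-isolated nodes and degree vector $g$. For any $J\ge1$, its
edges can be partitioned in $O(2^J)$ rounds into trails of length at most $2^J$, such
that the numbers $f(v)$ of open trails ending at each node $v$ satisfy
$\norm f\le4\cdot2^{-J}\norm g+12\sqrt h$.
\end{proposition}
\begin{proof}
Start with each edge as a trail, so $f=g$. For $i=J,J-1,\dots,1$ put $b=i^4$ and do the
following. Set closed trails aside and view the open ones as edges. Each node $v$ splits
into $\lfloor f(v)/2\rfloor$ copies of degree two and at most one copy of degree one.
Orient the resulting paths and cycles by Lemma~\ref{lem-orient}, with parameter $2b+1$.

Call a copy of degree two a \emph{turn} if it is a source or a sink, and let every copy
of $v$ cost $f(v)$. The balls of radius $b$ around the turns are disjoint, and each
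consists of $2b+1$ copies of degree two. Move each turn to the cheapest copy in its ball,
by reversing the edges in between. If $v$ now has $p(v)$ turns, then $p(v)\le f(v)$ and
\[
  \norm p^2\le\sum_vp(v)f(v)\le\frac1{2b+1}\sum_v\frac{f(v)^2}2\le\frac{\norm f^2}{4i^4}.
\]
At most $f(v)/2+p(v)+1/2$ trails are directed away from $v$. Each node now joins the
trails directed towards it in pairs, leaving at most one over. A trail is joined at one
end only, so the bound on the lengths doubles. The new vector $f'$ satisfies
$f'(v)\le f(v)/2+p(v)+3/2$, and hence
\[
  \norm{f'}\le\tfrac12(1+i^{-2})\norm f+\tfrac32\sqrt h .
\]
As $\prod_{i\ge1}(1+i^{-2})<4$, the bound on $\norm f$ follows. Trails are edge-disjoint,
so they can all carry messages at once. Iteration $i$ thus takes $O(i^42^{J-i})$ rounds,
and these sum to $O(2^J)$.
\end{proof}

\begin{proposition}\label{prop-round}
In a bipartite graph $F$ with known sides and degree at most $\Delta$, a matching of size
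at least $\nu(F)/128$ can be found deterministically in $O(\log^{3/2}\Delta)$ rounds with
short messages.
\end{proposition}
\begin{proof}
Write $\nu=\nu(F)$. As in~\cite{Fis20}, start with $x_e=2^{-\lceil\log\Delta\rceil}$ and
keep doubling every edge whose two ends have load at most $1/2$. After $O(\log\Delta)$
rounds every edge has an end of load above $1/2$, so $\sum_ex_e\ge\nu/4$, and loads are
at most $1$. Divide all values by $4$. Then
\[
  \Psi(x)=\sum_ex_e-\sum_vx(v)^2\ge\tfrac12\sum_ex_e\ge\nu/32 .
\]
Let $J$ be least with $4^J\ge2^{13}\log\Delta$. Treat the powers of two $q$ with
$2^{-\lceil\log\Delta\rceil-2}\le q\le2^{-18}$ in increasing order. For each, apply
Proposition~\ref{prop-trails} to the edges of value $q$, and set these alternately to
$2q$ and $0$ along each trail. For the new values $x'$,
\[
 \Psi(x')-\Psi(x)=\sum_{uv\in F}\bigl(1-2x(u)-2x(v)\bigr)(x'_{uv}-x_{uv})
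   -\sum_v\bigl(x'(v)-x(v)\bigr)^2 .
\]
The two alternations of a trail contribute opposite amounts to the first sum. Each trail
adds up its terms and picks an alternation whose contribution is not negative. Closed
trails have even length, so $|x'(v)-x(v)|\le qf(v)$. As long as loads are at most $1$,
both $q^2\norm g^2$ and $qh$ are at most $\sum_vx(v)\le2\nu$. So $\Psi$ decreases by at
most
\[
  q^2\norm f^2\le32\cdot4^{-J}q^2\norm g^2+288q^2h\le(64\cdot4^{-J}+576q)\,\nu .
\]
To restore the bound on the loads, set all edges at nodes of load above $1$ to zero. This
does not decrease $\Psi$, because $x(v)^2\ge x(v)$ at those nodes.

There are at most $\log\Delta$ values of $q$, each taking $O(\sqrt{\log\Delta})$ rounds.
They lose at most $\nu/128+\nu/128$ together, so in the end $\sum_ex_e\ge\nu/64$. The
support of $x$ then has degree at most $2^{17}$. The proposal routine finds a maximal
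matching in it, which has size at least $\nu/128$.
\end{proof}

\begin{proposition}\label{prop-card}
Protocol~\ref{prot-card} returns a matching of size $\Omega(\nu(U))$, using $O(k|U|)$
messages and time $O(R+\lambda)$.
\end{proposition}
\begin{proof}
Line~2 is analysed by an edge count in the manner of Luby~\cite{Lub86}. In one iteration,
direct each alive edge towards an end of larger or equal degree. An edge directed to $v$
adds $1/\deg v$ to its load. So if that load stays below $1/3$, fewer than $(\deg v)/3$
edges are directed to $v$. Hence at most two thirds of the alive edges survive. Only
alive edges carry messages, so line~2 sends $O(|H|)$ in all, and $|F_0|\le|H|/R$.

Loads never exceed $4/3$. Before rounding, the nodes of load at least $1/3$ cover all
edges outside $F_0$. After rounding we therefore have
$\nu(U)\le\nu(H)\le\nu(F_0)+12\sum_ex_e$. Write $\sum_ex_e=X_1+X_2$, where $X_1$ comes
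from the values of at least $1/R$. Then $|N_1|\ge3X_1/8$.

By maximality, $F_1$ contains at least a fraction $1/(2R)$ of the edges of each value
$a<1/R$. So the values $Rx_e$ on $F_1$ sum to at least $X_2/2$. If $v$ has $n_a$ edges of
value $a$ in $H$, their load at $v$ is at most $\sum_{a<1/R}Ra(n_a/R+1)\le4/3+1$. Hence
$\nu(F_1)\ge X_2/6$, and so $|N_1|+|N_2|=\Omega(\nu(U))$. The projection in line~7 has
degree at most $4$ and at least $(|N_1|+|N_2|)/4$ edges, of which $N$ keeps at least a
seventh.

To bound $|F_1|$, assign each of its edges to an end $v$ of larger or equal degree in $H$.
By the first iteration of line~2, its value exceeds $1/(2\deg_Hv)$. There are at most
$(\deg_Hv)/R$ powers of two strictly between this number and $1/R$. So $v$ has at most
$2(\deg_Hv)/R$ groups of such values, and $|F_1|\le4|H|/R$. Line~6 therefore sends
$O(|H|)$ messages. Lines~4 and~5 work on graphs of degree $O(R)$, so they take $O(|H|)$
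messages and time $O(R)$. Lemma~\ref{lem-mis} bounds the cost of line~7.
\end{proof}

\begin{proposition}\label{prop-impl}
Protocol~\ref{prot-pd} can be implemented so that~\eqref{eq-select} holds, with
$k\cdot\poly(L)\cdot|E|$ short messages and in time
$\poly(L)\cdot(\log^{3/2}\Delta+\lambda)$.
\end{proposition}
\begin{proof}
Each node keeps a description of its cluster: the nodes, used edges, blossoms, marks and
dual variables. The dual variables are multiples of $L^{-10}$ and at most $2L^5$. By
Proposition~\ref{prop-small} the description fits in $\poly(L)$ messages, and a cluster is
connected by its used edges. Lines~1, 2 and~6 need no communication, because all nodes of
a cluster apply the same deterministic rule. For line~3, neighbours exchange the names of
their blocks, their speeds and their values $y$.

For line~4, run Protocol~\ref{prot-card} with the routine of
Proposition~\ref{prop-round} to get a matching $N\subseteq U$. Two edges of $N$
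\emph{conflict} if they touch the same cluster. As $N$ is a matching, the conflict graph
has degree below $10L^3$. Let $S$ be a maximal independent set in it. Then
$|S|\ge|N|/(10L^3)$, which gives~\eqref{eq-select}. To find $S$, each cluster floods the
list of edges of $N$ touching it, and Lemma~\ref{lem-mis} is run on the conflict graph.
Conflicting edges communicate through a common cluster, over paths of length $O(L^3)$, and
a link lies on $O(L^6)$ of these paths. For line~5, the clusters touched by an edge of $S$
flood their descriptions to each other, and every node computes the outcome.

Flooding takes $\poly(L)$ synchronised rounds. So a step takes $k\cdot\poly(L)\cdot|E|$
messages and time $\poly(L)\cdot(\log^{3/2}\Delta+\lambda)$, and there are $\poly(L)$ steps.
No routine has more than $\poly(L)$ messages waiting on a link at once, so queueing costs
only another factor $\poly(L)$ in time.
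\end{proof}

\section{An algorithm for arbitrary weights}
\label{sec-all}

We reduce arbitrary positive weights to a bounded range by the matching composition of
Bernstein \emph{et al.}~\cite{BCD25}, and include a proof of the version we need. For an
integer $i$, define the \emph{window}
\[
  E_i=\{e\in E: L^{3i-1}\le w(e)<L^{3i+4}\},
\]
and let its \emph{core} consist of the edges with $L^{3i}\le w(e)<L^{3i+3}$. An edge lies in
one core and in at most two windows. Let $\opt_i$ be the maximum weight of a matching in
$E_i$. To \emph{thin} a family of matchings $X_i\subseteq E_i$, remove from every $X_i$,
simultaneously, the edges adjacent to an edge of $X_{i+2}\cup X_{i+4}\cup\cdots$. The
complete algorithm is Protocol~\ref{prot-all}.

\begin{protocol}
\begin{enumerate}
\item For all $i$ in parallel, run Protocol~\ref{prot-pd} on $E_i$ with the weights divided
 by $L^{3i-1}$. Call the result $M^i$.
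\item Thin the matchings $M^i$, and let $K$ be the union of what is left.
\item In the components of $K$ with more than $L$ edges, use Lemma~\ref{lem-mis} to choose a
 maximal set of edges at pairwise distance more than $L$ in the line graph of $K$. Each
 chosen edge deletes a lightest edge within distance $L/2$ of itself.
\item Each remaining component floods its edge weights and returns a maximum weight matching
 of itself, chosen by a fixed rule.
\end{enumerate}
\caption{Weighted matching protocol for arbitrary weights.}
\label{prot-all}
\end{protocol}

\subsection{Proof of correctness}

\begin{proposition}\label{prop-thin}
Thinning removes weight at most $(3/L)\sum_iw(X_i)$ and leaves a union of two matchings.
Moreover $\sum_i\opt_i\le4\,\opt$.
\end{proposition}
\begin{proof}
An edge $e\in X_j$ removes at most two edges from each of $X_{j-2},X_{j-4},\dots$. These
weigh at most $2L^{3j-2}/(1-L^{-6})\le3w(e)/L$ together. What is left for even $i$ is a
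matching, and likewise for odd $i$. Taking each $X_i$ optimal gives
$(1-3/L)\sum_i\opt_i\le2\,\opt$.
\end{proof}

\begin{proposition}\label{prop-compose}
The union of the $M^i$ contains a matching of weight at least
$(1-11/L)\,\opt-\sum_i(\opt_i-w(M^i))$.
\end{proposition}
\begin{proof}
Start with $X=M^*$ and treat the non-empty windows in increasing order. When treating $E_i$,
call an edge \emph{heavy} or \emph{light} if its weight is above or below the window.
Consider each component of the symmetric difference of $X\cap E_i$ and $M^i$ that contains
an edge of $X$ in the core of $E_i$. It is an alternating path or cycle. From each end of a
path that touches a heavy edge of $X$, trim off everything up to and including the first
core edge of $X$, and delete that core edge from $X$. Let $Q$ be what remains of the
component. Replace $X\cap Q$ by $M^i\cap Q$ in $X$, and delete any light edges of $X$ at the
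untrimmed ends.

Then $X$ is still a matching. It has gained only edges of $M^i$, and its edges in the core
of $E_i$ all lie in $M^i$. So in the end $X\subseteq\bigcup_iM^i$.

There are three losses. First, making the opposite replacements in $M^i$ also gives a
matching in $E_i$, because at a trimmed end a non-empty $Q$ ends with an edge of $M^i$. So the
replacements cost $X$ at most $\opt_i-w(M^i)$. Second, a component deletes at most two light
edges, each weighing at most $1/L$ times one of its core edges in $X$. This costs at most
$2\,\opt_i/L$ per window, and at most $8\,\opt/L$ in all. Third, charge a core edge deleted by
trimming to the heavy edge $e$ at that end. All edges added so far weigh less than
$L^{3i+4}$, so $e\in M^*$. It is charged at most $2L^{3i+3}$ for each $i$ with
$L^{3i+4}\le w(e)$, which sums to at most $3w(e)/L$. This costs at most $3\,\opt/L$ in all.
\end{proof}

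\begin{theorem}\label{thm-main}
Let $0<\epsilon<1$ and $k\ge1$. Consider an asynchronous network $G=(V,E)$ with arbitrary
positive edge weights, whose nodes have unique $O(\log n)$-bit identities and know $n$ and
$\Delta$. For a suitable $L=\Theta(1/\epsilon)$, Protocol~\ref{prot-all} deterministically
computes a matching $M$ with $w(M)\ge(1-\epsilon)\,w(M^*)$. It sends
$k\cdot\poly(1/\epsilon)\cdot|E|$ short messages and takes time
$\poly(1/\epsilon)\cdot(\log^{3/2}\Delta+k+\log^{(k)}n)$.
\end{theorem}
\begin{proof}
By Propositions~\ref{prop-ratio}, \ref{prop-impl} and~\ref{prop-thin} we have
$\sum_i(\opt_i-w(M^i))\le168\beta\,\opt/L$. By Proposition~\ref{prop-thin}, line~2 removes
weight at most $12\,\opt/L$, and $K$ consists of paths and cycles with $w(K)\le2\,\opt$. In
line~3 the chosen edges inspect disjoint sets of at least $L/2$ edges each, so they delete
weight at most $4\,\opt/L$. Line~4 finds the best matching in what remains.
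Proposition~\ref{prop-compose} therefore gives
\[
  w(M)\ge\Bigl(1-\frac{168\beta+27}{L}\Bigr)\opt .
\]
Take for $L$ the least power of two that is at least $(168\beta+27)/\epsilon$.

Each link serves at most two windows, so Proposition~\ref{prop-impl} bounds the cost of
line~1. Line~2 needs one exchange between neighbours. Line~3 applies Lemma~\ref{lem-mis} to a
graph of degree at most $2L$, whose edges are paths of length $O(L)$ in $K$. In a component
with more than $L$ edges, every edge is within distance $3L/2$ of a deleted one. So the
components in line~4 have $O(L)$ edges. Lines 2--4 thus take $k\cdot\poly(L)\cdot|E|$
messages and time $\poly(L)\cdot\lambda$.
\end{proof}

\begin{theorem}\label{thm-rand}
If the network of Theorem~\ref{thm-main} is synchronous and its nodes have private random
bits, then a matching of expected weight at least $(1-\epsilon)\,w(M^*)$ can be computed with
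$\poly(1/\epsilon)\cdot|E|$ short messages in
$\poly(1/\epsilon)\cdot\log\Delta/\log\log\Delta$ rounds.
\end{theorem}
\begin{proof}
Give each routine a fixed time slot and fresh random bits. For $\mathcal A$ take the
algorithm of~\cite{BCGS17}, which finds an unweighted matching of constant expected ratio in
$O(\log\Delta/\log\log\Delta)$ rounds with short messages. It remains to replace the three
uses of Lemma~\ref{lem-mis}.

Two of them, in Protocol~\ref{prot-card} and Proposition~\ref{prop-impl}, only need an
independent set holding a fraction $\Omega(1/D)$ of a graph of degree at most $D$. Let each
vertex volunteer with probability $1/(2D)$, and join if no neighbour volunteers. It joins
with probability at least $1/(4D)$. So~\eqref{eq-select} holds in expectation, given the
earlier steps. It was used only to bound~\eqref{eq-deficit}, where the $\delta_t$ are fixed,
so Proposition~\ref{prop-ratio} holds in expectation.

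In line~3 of Protocol~\ref{prot-all}, delete each edge of $K$ independently with probability
$1/L$, and then discard the components with more than $L^2$ edges. An edge is discarded only
if the next $L^2/2$ edges on one of its sides all survive, which has probability at most
$2e^{-L/2}\le1/L$. The expected loss is again at most $4\,\opt/L$, and the rest of the
previous proof applies.
\end{proof}

\section{Conclusions}

For fixed $\epsilon$, ratio $1-\epsilon$ takes only a constant factor more messages than the
greedy protocol needs for ratio $1/2$, and the running time hardly depends on the size of the
network. The greedy protocol remains much simpler, needs no bounds on $n$ or $\Delta$, and
has far smaller constants.

We have not optimised the polynomial in $1/\epsilon$; Protocol~\ref{prot-pd} alone has
$\Theta(\epsilon^{-7}\log(1/\epsilon))$ steps. We do not know whether the number of messages
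can be brought down to the sequential bound $O(|E|\epsilon^{-1}\log(1/\epsilon))$
of~\cite{DP14}.

\end{document}
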